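# Linear Stochastic Bandits Under Safety Constraints: Optimal Regret Without Knowing the Safety Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In safety-critical applications, a bandit learner may have to respect a constraint that depends on the unknown parameter and is never measured. For linear bandits of this kind, the Safe-LUCB algorithm of Amani, Alizadeh and Thrampoulidis has regret $\widetilde O(\sqrt T)$ when tuned to a known positive safety gap, and $\widetilde O(T^{2/3})$ under a different tuning. We give one algorithm that attains both rates without knowing the gap or the horizon, and that improves the cost of safety in each. It uses convexity to certify how much is lost by acting cautiously, and explores further only when this certified loss justifies doing so. We prove a lower bound that matches its regret, up to logarithms, jointly in the horizon, the dimension, the gap, and the rank and sensitivity of the constraint. We also show that ignorance of the gap costs exactly an iterated logarithm, and that this price becomes polynomial without convexity.

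## 1 Introduction

In a linear stochastic bandit, a learner repeatedly picks an action $x\in\mathbb R^d$ and sees a noisy loss with mean $\mu^\top x$, where $\mu$ is unknown. When the actions drive a physical system, small regret is not enough, because each action must also keep the system within its operating limits. Those limits may themselves depend on $\mu$.

Amani, Alizadeh and Thrampoulidis [1] modeled this requirement by a constraint $\mu^\top Bx\le c$ whose value is never observed. Their guarantees depend on the *safety gap* $\Delta$, the slack of the constraint at the optimal action. If $\Delta>0$ is known, a short exploration phase gives regret $\widetilde O(\sqrt T)$. Otherwise a long phase gives $\widetilde O(T^{2/3})$, even on easy instances. Since $\Delta$ is a function of $\mu$, the learner can rarely tell which tuning to use. The GSLUCB heuristic of [1] addresses this difficulty, but no $\sqrt T$ guarantee is proved for it.

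In this paper we remove the need to choose. The table shows the leading term that safety adds to the usual $O(d\sqrt T\log T)$ regret, at fixed noise and confidence levels.

| Instance | Safe-LUCB [1], tuned for each row | This paper, one algorithm |
|---|---|---|
| $\Delta>0$ | $\rho_w\,d\log T/\bar\Delta^2$ | $\rho\,(r+\log\log(1/\bar\Delta))/\bar\Delta^2$ |
| arbitrary | $(\rho_w\,d\log T)^{1/3}T^{2/3}$ | $(\rho\,(r+\log\log T))^{1/3}T^{2/3}$ |

Here $\bar\Delta=\min(1,\Delta/c)$ is thought of as small, and $r=\operatorname{rank}B\le d$. The sensitivities $\rho\le\rho_w$ are defined in Section 3.2, and their ratio can be arbitrarily large.

Section 2 presents the algorithm. Section 3 derives both rows from one inequality (Theorem 2), which also gives the intermediate rates. Section 4 shows that this inequality is minimax optimal up to logarithms and that its $\log\log$ term is necessary. Proofs are in the appendices.

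**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Logarithms are natural unless indicated, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors.

### 1.1 Safe linear stochastic bandit problem

We use the model of [1].

**Cost model.** In round $t$ the learner plays $x_t$ in a known set $\mathcal D_0\subset\mathbb R^d$ and observes only $\ell_t=\mu^\top x_t+\eta_t$.

**Safety constraint.** A matrix $B$ of rank $r$ and a number $c>0$ are known. Put $g(x)=\mu^\top Bx/c$. The safe set is $\mathcal D^s=\{x\in\mathcal D_0:g(x)\le1\}$.

**Regret.** Let $x^*$ minimize $\mu^\top x$ over $\mathcal D^s$, with ties broken in favor of the smallest $g$. Define
$$\mathrm{reg}_t=\mu^\top(x_t-x^*),\qquad R_T=\sum_{t\le T}\mathrm{reg}_t,\qquad \Delta=c-\mu^\top Bx^*.$$

**Goal.** With high probability, all actions should be safe and $R_T$ should be small.

### 1.2 Related Works

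The closest results are Theorems 2 and 3 of [1], summarized in the table. For a known gap, Remark 2 of [1] also makes the exploration length independent of $T$. Moradipari et al. [2, App. H] recover the problem-dependent $O(\sqrt T\log T)$ rate by modifying a conservative bandit algorithm. We know of no earlier algorithm proved to attain both rates of [1] at once.

Much of the later literature assumes that the constraint value is measured in each round. Regret $\widetilde O(\sqrt T)$ is then possible for every gap [3, 4, 5]. Hutchinson et al. [6] bound regret through the distance between a constraint set and a shrunken copy of it, using an exploration phase of preset length. Our profile $\omega$ plays a related role, but it measures the change in optimal value and is not known to the algorithm. Adaptation between $\sqrt T$ and $T^{2/3}$ also arises in partial monitoring [7, 8], where the feasible actions are known.

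Several of our tools come from elsewhere. We use the confidence bounds of [9] and transductive experimental designs [10, 11]. Scaling toward the origin to ensure safety appears in [1, 5]. Playing the more uncertain of two candidates is familiar from best-arm identification [12], and extrapolating by convexity from bandit convex optimization [13]. Our switching rule is the rent-or-buy rule of online algorithms [14]. The lower bounds build on the hypercube method [15, Ch. 24] and on iterated-logarithm bounds for sequential testing [16, 17]. The main new ingredient is the two-sided certificate in Lemma 1.

## 2 An Adaptive Safe-LUCB Algorithm

The algorithm runs in epochs $k=0,1,\dots$. In epoch $k$ it holds a linear estimate $g_k$ of $g$, intended to satisfy
$$\max_{x\in\mathcal D_0}|g_k(x)-g(x)|\le e_k,\qquad e_k=\kappa2^{-k},\qquad \kappa=1\vee\frac Sc\max_{x\in\mathcal D_0}\|Bx\|_2. \tag{1}$$
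Here $S$ is a known bound on $\|\mu\|_2$. A pure exploration phase halves the error and ends the epoch. The algorithm postpones this phase until it has evidence that the current error is costly.

### 2.1 Model Assumptions

The assumptions are those of [1]. Let $\mathcal F_t=\sigma(x_1,\dots,x_{t+1},\eta_1,\dots,\eta_t)$.

**Assumption 1.** For a known $R>0$, all $t$ and all $\alpha\in\mathbb R$, we have $\mathbb E[e^{\alpha\eta_t}\mid\mathcal F_{t-1}]\le e^{\alpha^2R^2/2}$.

**Assumption 2.** For known $S,L$, we have $\|\mu\|_2\le S$, and every $x\in\mathcal D_0$ satisfies $\|x\|_2\le L$ and $|\mu^\top x|\le1$.

**Assumption 3.** $\mathcal D_0$ is compact and convex, with the origin in its interior.

> **Algorithm 1: Adaptive Safe-LUCB**
>
> Fix $\delta\in(0,1/2)$ and $\lambda>0$, and set $g_0\equiv0$. For $k=0,1,2,\dots$:
>
> 1. Plan a list of $N_k$ exploratory actions (Section 2.2). Set $H=0$.
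> 2. **Safe exploration-exploitation phase.** Skip this step if $e_k>1/4$. Otherwise, while $H<N_k$:
>    - compute $x_t^+$ and $x_t^-$ from (5);
>    - play as $x_t$ the one with the larger width $w_t$;
>    - add $h_t$ from (6) to $H$.
> 3. **Pure exploration phase.** Play the $N_k$ planned actions and fit $g_{k+1}$ to their losses.

Step 2 may continue forever.

### 2.2 Pure exploration phase

A *design* on a compact set $X$ is a probability measure $\pi$ on $X$ for which $\Sigma(\pi)=\mathbb E_{z\sim\pi}[zz^\top]$ is invertible. Define
$$\operatorname{val}(\pi)=\max_{x\in\mathcal D_0}\|Bx/c\|^2_{\Sigma(\pi)^{-1}},\qquad \rho(X)=\inf_{\pi\text{ on }X}\operatorname{val}(\pi).$$
Epoch $k$ explores in the set
$$Q_k=\frac1{1+2e_k}\{x\in\mathcal D_0:g_k(x)\le1+e_k\}\subset\mathcal D_0,$$
which contains a neighborhood of the origin. Choose a design $\pi_k$ on $Q_k$ with $\operatorname{val}(\pi_k)\le2\rho(Q_k)$. By Carathéodory's theorem, we may take it to have at most $d(d+1)/2+1\le2d^2$ support points. Set
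$$\delta_k=\frac{\delta}{(k+1)(k+2)},\qquad b_k=R^2\Big(2r+4\log\frac1{\delta_k}\Big),\qquad n_k=\frac{b_k\operatorname{val}(\pi_k)}{e_{k+1}^2}. \tag{2}$$

The planned list contains $\lfloor n_k\pi_k(z)\rfloor+1$ copies of each support point $z$. Its length therefore satisfies $1\le N_k\le n_k+2d^2$. After playing it, the algorithm computes the ordinary least-squares estimate $\check\mu$ from these $N_k$ observations alone, and sets $g_{k+1}(x)=\check\mu^\top Bx/c$.

### 2.3 Safe exploration-exploitation phase

Using all past rounds, let $A_t=\lambda I+\sum_{j<t}x_jx_j^\top$ and $\hat\mu_t=A_t^{-1}\sum_{j<t}\ell_jx_j$. Define
$$\beta_t=R\sqrt{d\log\Big(1+\frac{tL^2}{d\lambda}\Big)+2\log\frac1\delta}+\sqrt\lambda S.$$
The width of an action is $w_t(x)=\beta_t\|x\|_{A_t^{-1}}$, and its optimistic loss is $q_t(x)=\hat\mu_t^\top x-w_t(x)$.

**Theorem 1** ([9, Theorem 2 and Lemmas 10, 11]). *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
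$$q_t(x)\le\mu^\top x\le q_t(x)+2w_t(x)\quad\text{for all }t\text{ and }x. \tag{3}$$
*Moreover, for every $T$ and every sequence of actions,*
$$\sum_{t\le T}\min\big(1,\|x_t\|^2_{A_t^{-1}}\big)\le2d\log\Big(1+\frac{TL^2}{d\lambda}\Big). \tag{4}$$

**Two levels of caution.** We compute optimistic actions in two nested sets:
$$P_k^+=\{x\in\mathcal D_0:g_k(x)\le1-e_k\},\qquad P_k^-=\{x\in\mathcal D_0:g_k(x)\le1-3e_k\},$$
$$x_t^\pm\in\arg\min_{x\in P_k^\pm}q_t(x). \tag{5}$$
Both sets contain the origin, because $e_k\le1/4$.

**Measuring the cost of caution.** Let $x_t$ be the candidate of larger width, and define
$$h_t=\big(q_t(x_t^-)-q_t(x_t^+)-2w_t(x_t)\big)_+. \tag{6}$$
This is the part of the difference between the two sets that statistical error cannot explain.

## 3 Regret Analysis of Adaptive Safe-LUCB

### 3.1 The regret of safety

For $\varepsilon\in[0,1]$, define the *safety profile*
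$$\omega(\varepsilon)=\min\{\mu^\top x:x\in\mathcal D_0,\ g(x)\le1-\varepsilon\}-\mu^\top x^*.$$
It is the loss per round caused by keeping a margin $\varepsilon$. As the value function of a convex program, $\omega$ is convex and nondecreasing. It vanishes exactly on $[0,\bar\Delta]$. Also $\omega(\varepsilon)\le\varepsilon$, since $(1-\varepsilon)x^*$ is feasible. The learner does not know $\omega$.

**Lemma 1 (Certificate).** *Suppose that (3) holds and that (1) holds in epoch $k$. Then every action $x_t$ played in Step 2 of that epoch is safe, and*
$$\mathrm{reg}_t\le2h_t+8w_t(x_t),\qquad h_t\le\omega(4e_k).$$

The first inequality says that the observable number $h_t$ accounts for all regret beyond the usual LUCB term, even if $x^*$ lies outside both sets. The reason is that the midpoint of $x^*$ and $x_t^-$ belongs to $P_k^+$. Any advantage of $x^*$ over $x_t^-$ is therefore visible, at half its size, among actions known to be safe.

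The second inequality says that $h_t$ raises no false alarms. In particular, it is exactly zero once $4e_k\le\bar\Delta$.

### 3.2 Learning the safe set

The *sensitivity* of the instance is $\rho=\rho(\mathcal D^s)$, the value of the best design on the true safe set. The algorithm does not know this set, but its designs are nearly as good.

**Lemma 2.** *With probability at least $1-\delta$, (1) holds in every epoch that is reached. On this event, each such epoch satisfies $Q_k\subset\mathcal D^s$ and*
$$N_k\le16\rho\,b_k\,(4+e_k^{-2})+2d^2.$$

**Remark 1.** Safe-LUCB explores with a fixed design on $\{x\in\mathcal D_0:\|Bx\|_2\le c/S\}$. If $\lambda_-$ is the least eigenvalue of its second-moment matrix, the bounds of [1] scale with
$$\rho_w=\frac{\|B\|^2L^2}{c^2\lambda_-}.$$
That design is supported on $\mathcal D^s$, so $\rho\le\rho_w$ always.

For example, take the unit ball with $S=L=1$, $B$ orthogonal and $c\le1$. Then $\lambda_-\le c^2/d$, so $\rho_w\ge d/c^4$. On the other hand, each coordinate vector or its negative is safe, so $\rho\le d/c^2$.

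### 3.3 Problem dependent upper bound

Let
$$W_T=8(\beta_T\vee1)\sqrt{2dT\log\Big(1+\frac{TL^2}{d\lambda}\Big)}=O(d\sqrt T\log T).$$
Up to a constant, this is the standard bound for LUCB without constraints.

**Theorem 2 (Main result).** *Under Assumptions 1–3, the following holds with probability at least $1-2\delta$. Every action of Algorithm 1 is safe. For all $T\ge1$ and all $\varepsilon\in(0,1]$, with $M=\lceil\log_2(4\kappa/\varepsilon)\rceil$,*
$$R_T\le W_T+4T\omega(\varepsilon)+96\rho\,b_M\Big(\frac{22}{\varepsilon^2}+4M\Big)+12d^2M. \tag{7}$$

Here $b_M=O(R^2(r+\log(M/\delta)))$. The term $4T\omega(\varepsilon)$ is the cost of keeping a margin $\varepsilon$, and the remaining safety terms are the cost of learning the constraint to that accuracy. The algorithm attains the best balance between them, although it is given none of $T,\Delta,\omega,\rho$.

**Corollary 1 (Unknown positive gap).** *Suppose $\Delta>0$, and let $M=\lceil\log_2(4\kappa/\bar\Delta)\rceil$. On the event of Theorem 2, at most $M$ pure exploration phases ever occur, and for all $T$,*
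$$R_T\le W_T+O\Big(R^2\rho\Big(r+\log\frac M\delta\Big)\big(\bar\Delta^{-2}+M\big)+d^2M\Big).$$

Thus safety adds only a constant, independent of $T$, to $W_T$.

### 3.4 General upper bound

**Corollary 2 (Any gap).** *Suppose $B\ne0$ and $\omega(\varepsilon)\le C\varepsilon^p$ on $[0,1]$, where $C>0$ and $p\ge1$. Put $G_T=R^2\rho\,(r+\log(1/\delta)+\log\log T)$. On the event of Theorem 2, for all sufficiently large $T$,*
$$R_T\le W_T+O\Big(G_T^{\frac p{p+2}}(CT)^{\frac2{p+2}}\Big).$$

The implied constants in both corollaries are absolute. Every instance satisfies the hypothesis with $C=p=1$, which gives the second row of the table. With $p=2$, the regret is $\widetilde O(\sqrt T)$ even when $\Delta=0$.

## 4 Lower Bounds and the Price of an Unknown Safety Gap

In this section the noise is i.i.d. $\mathcal N(0,1)$, and $R=S=1$, $L=\sqrt d$. A policy *achieves regret $U$* on an instance if, with probability at least $5/6$, its first $T$ actions are safe and $R_T\le U$. Policies may be randomized. They may know $T$ and the family from which the instance is chosen.

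### 4.1 Minimax optimality

Fix $d\ge4$, an integer $2\le\bar r\le d$, and $\bar\rho\ge128$. Let $\varphi$ be a continuous convex function on $[0,1]$ with $0\le\varphi(\varepsilon)\le\varepsilon$. Let $\mathcal I$ be the class of instances satisfying Assumptions 1–3 with $r\le\bar r$, $\rho\le\bar\rho$ and $\omega\le\varphi$. Define
$$\Psi=\min_{0<\varepsilon\le1}\Big\{\frac{\bar\rho\,\bar r}{\varepsilon^2}+T\varphi(\varepsilon)\Big\}.$$

**Theorem 3.** *For every $T$ there is a finite family of instances in $\mathcal I$, sharing the same $(\mathcal D_0,B,c)$, such that no policy achieves regret $10^{-5}\min\{T,\ d\sqrt T+\Psi\}$ on all of them. Algorithm 1, with $\lambda=1$ and $\delta=1/12$, achieves regret $\widetilde O(\min\{T,\ d\sqrt T+\Psi\})$ on all of $\mathcal I$.*

*In particular, replace the condition $\omega\le\varphi$ by $\bar\Delta\ge\Delta_0$, where $\Delta_0\in[0,1)$. The minimax regret is then*
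$$\widetilde\Theta\Big(\min\Big\{T,\ d\sqrt T+\min\Big(\frac{\bar\rho\,\bar r}{\Delta_0^2},\ (\bar\rho\,\bar r)^{1/3}T^{2/3}\Big)\Big\}\Big). \tag{8}$$

A single algorithm is therefore nearly minimax for all these classes at once.

### 4.2 The iterated logarithm is necessary

As $\Delta\to0$, the leading safety term in Corollary 1 is of order $\rho(r+\log\log(1/\bar\Delta))/\bar\Delta^2$. If $\Delta$ is known, a different choice of $\delta_k$ reduces this to $\rho r/\bar\Delta^2$ (Remark 2 in Appendix C). Without that knowledge, the reduction is impossible.

**Theorem 4.** *Fix $d\ge3$ and $\bar\rho\ge32$. There is a family of instances satisfying Assumptions 1–3, sharing the same $(\mathcal D_0,B)$ and having $c=r=1$ and $\rho\le\bar\rho$, with the following property for all large $T$. Suppose a policy is safe for $T$ rounds with probability at least $5/6$ on each member. Then it fails to achieve regret*
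$$\frac{\bar\rho\log\log T}{64\,\Delta^2}$$
*on some member whose gap satisfies $T^{-0.3}\le\Delta\le T^{-0.26}$.*

In this range $W_T=o(\Delta^{-2})$ and $\log\log T\sim\log\log(1/\Delta)$. Theorem 4 thus matches Corollary 1 up to an absolute constant.

### 4.3 The role of convexity

The analysis in [1] compares the learner with a multiple $\alpha x^*$ of the optimum, a step that needs only a star-shaped decision set. Lemma 1 uses full convexity, and no algorithm can adapt as well without it.

**Proposition 1.** *There are a star-shaped set $\mathcal D_0\subset\mathbb R^3$, a constraint $(B,c)$, and a parameter with $\Delta=c=1$, such that the following holds. Any policy achieving regret $U\ge1$ for this parameter has $R_T\ge T/(32\sqrt U)$, with probability at least $2/3$, for some other parameter. Both parameters satisfy Assumption 2.*

On this set, regret $\widetilde O(\sqrt T)$ at a constant gap forces worst-case regret at least $T^{3/4}$, up to logarithms.

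## 5 Conclusions

A learner that never observes its safety constraint does not need to know the safety gap. Comparing two levels of caution tells it when the safe set is worth refining. The resulting regret is minimax optimal up to logarithms for every safety profile, and adaptation to the gap costs an iterated logarithm.

Two questions remain. Our lower bounds concern classes of instances, and particular pairs $(\mathcal D_0,B)$ may be easier. Also, the optimizations in the algorithm are not convex in general, and we do not claim a polynomial-time implementation.

## References

1. S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS 2019. arXiv:1908.05814.
2. A. Moradipari, C. Thrampoulidis, M. Alizadeh. Stage-wise conservative linear bandits. NeurIPS 2020. arXiv:2010.00081.
3. A. Moradipari, S. Amani, M. Alizadeh, C. Thrampoulidis. Safe linear Thompson sampling with side information. arXiv:1911.02156.
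4. A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. AISTATS 2021.
5. S. Hutchinson, B. Turan, M. Alizadeh. Directional optimism for safe linear bandits. arXiv:2308.15006.
6. S. Hutchinson, B. Turan, M. Alizadeh. The impact of the geometric properties of the constraint set in safe optimization with bandit feedback. L4DC 2023. arXiv:2305.00889.
7. G. Bartók, N. Zolghadr, C. Szepesvári. An adaptive algorithm for finite stochastic partial monitoring. ICML 2012.
8. J. Kirschner, T. Lattimore, A. Krause. Information directed sampling for linear partial monitoring. COLT 2020.
9. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
10. M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS 2014.
11. T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS 2019.
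12. V. Gabillon, M. Ghavamzadeh, A. Lazaric. Best arm identification: a unified approach to fixed budget and fixed confidence. NeurIPS 2012.
13. A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. NeurIPS 2011.
14. A. Karlin, M. Manasse, L. Rudolph, D. Sleator. Competitive snoopy caching. Algorithmica, 1988.
15. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
16. R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.
17. L. Chen, J. Li. On the optimal sample complexity for best arm identification. Preprint, 2015.
18. D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

## A Proof of Lemma 1

Write $e=e_k$, $w=w_t(x_t)$ and $\Gamma=q_t(x_t^-)-q_t(x_t^+)$. The choice of $x_t$ gives $w\ge w_t(x_t^\pm)$. Since $P_k^-\subset P_k^+$, we have $\Gamma\ge0$. By (1), $P_k^+\subset\mathcal D^s$, so both candidates are safe.

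**Bounding the regret.** By (1), $g_k(x^*)\le1+e$. Also $g_k(x_t^-)\le1-3e$. Hence $(x^*+x_t^-)/2\in P_k^+$. The optimality of $x_t^+$ and (3) give $q_t(x_t^+)\le\mu^\top(x^*+x_t^-)/2$. Rearranging and using (3) again,
$$\mu^\top x^*\ge2q_t(x_t^+)-q_t(x_t^-)-2w.$$
Whichever candidate is played, $\mu^\top x_t\le q_t(x_t)+2w\le q_t(x_t^-)+2w$. Subtracting gives
$$\mathrm{reg}_t\le2\Gamma+4w\le2h_t+8w,$$
because $\Gamma\le h_t+2w$.

**Bounding the certificate.** By (1), every $x\in\mathcal D_0$ with $g(x)\le1-4e$ lies in $P_k^-$. With (3), this gives
$$q_t(x_t^-)\le\mu^\top x^*+\omega(4e).$$
Since $x_t^+$ is safe, $q_t(x_t^+)\ge\mu^\top x_t^+-2w\ge\mu^\top x^*-2w$. Therefore $\Gamma-2w\le\omega(4e)$. As $\omega\ge0$, we conclude that $h_t\le\omega(4e)$. ∎

## B Proof of Lemma 2

If $B=0$, then $g_k=g=0$ and $n_k=0$, so the claims are immediate. Assume $B\neq0$.

**Accuracy.** For $k=0$, (1) follows from $\|\mu\|_2\le S$.

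Now condition on the history at the start of the $k$-th pure exploration phase, on the event that this phase occurs. Its actions $z_1,\dots,z_{N_k}$ are then fixed. Let $\eta'_i$ be the corresponding noise variables, and set
$$V=\sum_iz_iz_i^\top\succeq n_k\Sigma(\pi_k),\qquad \zeta=V^{-1/2}\sum_iz_i\eta'_i.$$
Iterating Assumption 1 gives $\mathbb Ee^{v^\top\zeta}\le e^{R^2\|v\|_2^2/2}$ for every $v\in\mathbb R^d$.

Let $\Pi$ be the orthogonal projection onto the $r$-dimensional space $V^{-1/2}\operatorname{range}(B)$. As in [18], introduce an independent $Z\sim\mathcal N(0,I)$. Then
$$\mathbb E\exp\frac{\|\Pi\zeta\|_2^2}{4R^2}=\mathbb E\exp\frac{Z^\top\Pi\zeta}{\sqrt2R}\le\mathbb E\exp\frac{\|\Pi Z\|_2^2}4=2^{r/2}.$$
By Markov's inequality, $\|\Pi\zeta\|_2^2\le b_k$ with probability at least $1-\delta_k$. Since $\check\mu-\mu=V^{-1/2}\zeta$, on this event every $x\in\mathcal D_0$ satisfies
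$$|g_{k+1}(x)-g(x)|=\big|(V^{-1/2}Bx/c)^\top\Pi\zeta\big|\le\sqrt{\frac{\operatorname{val}(\pi_k)\,b_k}{n_k}}=e_{k+1}.$$
A union bound with $\sum_k\delta_k=\delta$ proves the first claim.

**Safety and length.** Under (1), $g_k(x)\le1+e_k$ implies $g(x)\le1+2e_k$. Likewise, $g(x)\le1$ implies $g_k(x)\le1+e_k$. Hence
$$(1+2e_k)^{-1}\mathcal D^s\subset Q_k\subset\mathcal D^s.$$
Shrinking a design by a factor $\alpha$ multiplies its value by $\alpha^2$. Thus $\operatorname{val}(\pi_k)\le2(1+2e_k)^2\rho$. Substituting in (2),
$$n_k\le8\rho b_k(2+e_k^{-1})^2\le16\rho b_k(4+e_k^{-2}).$$
Finally, $N_k\le n_k+2d^2$. ∎

## C Proof of Theorem 2 and its corollaries

### C.1 Preliminaries

We work on the intersection of the events in Theorem 1 and Lemma 2, which has probability at least $1-2\delta$. On it, Lemmas 1 and 2 show that all actions are safe. The rest of the argument is deterministic, so it applies to all $T$ and $\varepsilon$ together.

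Consider the first $T$ rounds. Let $H_k$ be the sum of $h_t$ over those belonging to Step 2 of epoch $k$. Let $E_k\le N_k$ be the number belonging to its Step 3.

Every round has $\mathrm{reg}_t\le2$. In Step 2, Lemma 1 therefore gives
$$\mathrm{reg}_t\le2h_t+8(\beta_T\vee1)\min\big(1,\|x_t\|_{A_t^{-1}}\big).$$
By Cauchy–Schwarz and (4),
$$R_T\le W_T+2\sum_k(H_k+E_k). \tag{9}$$
We split this sum at $M$, which is the first index with $e_M\le\varepsilon/4$. All sums below run over epochs that are reached.

### C.2 Bounding the epochs $k<M$

Lemma 1 gives $h_t\le1$. The stopping rule then implies $H_k\le N_k+1\le2N_k$, so $2(H_k+E_k)\le6N_k$. Since $e_{M-1}>\varepsilon/4$,
$$\sum_{k<M}e_k^{-2}\le\frac43\cdot\frac{16}{\varepsilon^2}\le\frac{22}{\varepsilon^2}.$$
Lemma 2 and $b_k\le b_M$ now give
$$2\sum_{k<M}(H_k+E_k)\le96\rho b_M\Big(4M+\frac{22}{\varepsilon^2}\Big)+12d^2M. \tag{10}$$

### C.3 Bounding the epochs $k\ge M$

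Here $e_k\le1/4$, so Step 3 starts only after $H_k\ge N_k$. Thus $E_k\le H_k$, including in an unfinished epoch. Lemma 1 gives $h_t\le\omega(4e_k)\le\omega(\varepsilon)$. Consequently,
$$2\sum_{k\ge M}(H_k+E_k)\le4\sum_{k\ge M}H_k\le4T\omega(\varepsilon). \tag{11}$$

### C.4 Completing the proofs

Combining (9), (10) and (11) proves Theorem 2.

For Corollary 1, take $\varepsilon=\bar\Delta$, so that $\omega(\varepsilon)=0$. If epoch $M$ is reached, all its certificates vanish, and its Step 2 never ends.

For Corollary 2, take $\varepsilon=(G_T/(CT))^{1/(p+2)}$. For large $T$ we have $\varepsilon\le1$, $M\le\min(\log T,\varepsilon^{-2})$ and $d^2M\le G_T\varepsilon^{-2}$. Then $\rho b_M=O(G_T)$, and (7) is at most $W_T+O(CT\varepsilon^p+G_T\varepsilon^{-2})$. This is the stated bound. ∎

**Remark 2 (Known gap).** If $\bar\Delta$ is known, then so is the index $M$ of Corollary 1. Use instead $\delta_k=\delta/(2(j+1)(j+2))$, where $j=|M-k|$. These numbers sum to at most $\delta$, so Lemma 2 still holds. For $k<M$ we have $e_k^{-2}\le64\cdot4^{-j}/\bar\Delta^2$, and hence
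$$\sum_{k<M}b_ke_k^{-2}=O\big(R^2(r+\log(1/\delta))/\bar\Delta^2\big).$$
The other contributions to $\sum_{k<M}N_k$ are polylogarithmic in $1/\bar\Delta$. This removes the iterated logarithm from the leading term.

## D Proofs of the lower bounds

### D.1 Preliminaries

Let $f\ge0$ be a function on $\mathcal D_0$. To *halt a policy at budget $n$ for $f$* means to stop it just before an action that would make $\sum_tf(x_t)>n$, or after round $T$, whichever comes first.

Suppose two parameters differ only in coordinate $i$, by an amount $\alpha$, and that $f(x)\ge x_i^2$ on $\mathcal D_0$. Each observation contributes $\alpha^2x_{t,i}^2/2$ to the chain rule for relative entropy. The laws of the halted transcripts therefore satisfy
$$\mathrm{KL}\le n\alpha^2/2. \tag{12}$$
We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma 3.** *Let $(\mathbb P_\xi)_{\xi\in\{\pm1\}^m}$ satisfy $\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi'})\le1/32$ whenever $\xi,\xi'$ differ in one coordinate. For any statistic $Y\in[-1,1]^m$, some $\xi$ satisfies $\mathbb P_\xi(-\xi^\top Y/m\ge3/8)<5/6$.*

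*Proof.* Neighboring laws are within total variation $1/8$. Pair each $\xi$ with its neighbor in coordinate $i$. This shows that the average over $\xi$ of $\mathbb E_\xi[-\xi_iY_i]$ is at most $1/8$. The average of $\mathbb E_\xi[-\xi^\top Y/m]$ is therefore at most $1/8$ as well. If the conclusion failed, each of these expectations would be at least $\frac56\cdot\frac38-\frac16=\frac7{48}>\frac18$. ∎

### D.2 Proof of Theorem 3

**The term $d\sqrt T$.** This part is standard. Take $\mathcal D_0=[-1,1]^d$, $B=0$, $c=1$ and $\mu_\xi=\tau\xi$, where $\xi\in\{\pm1\}^d$ and $\tau=\min(1/d,1/(8\sqrt T))$. These instances belong to $\mathcal I$.

By (12) with $f\equiv1$, neighboring laws have divergence at most $2\tau^2T\le1/32$. If $Y$ is the average action, then $R_T=\tau dT(1+\xi^\top Y/d)$. So $R_T\le\tau dT/2$ implies $-\xi^\top Y/d\ge1/2$. By Lemma 3, no policy achieves regret
$$U_1=\tfrac1{16}\min(T,d\sqrt T)\le\tau dT/2$$
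on the whole family.

**Choosing a gap and a slope.** We next choose $a\in(0,1]$ and $\gamma\in(0,1/2]$.

- If $T\varphi(1)\ge\bar\rho\bar r$, choose $a$ by continuity so that $T\varphi(a)=\bar\rho\bar r/a^2$, and set $\gamma=\varphi(a)/(2a)$.
- Otherwise set $a=1$ and $\gamma=1/2$.

In both cases,
$$\Psi\le\frac{2\bar\rho\bar r}{a^2},\qquad T\gamma a\ge\frac14\min(T,\Psi),\qquad \gamma(\varepsilon-a)_+\le\varphi(\varepsilon)\ \text{ on }[0,1]. \tag{13}$$
In the first case, the last inequality holds because convexity gives $\varphi(\varepsilon)\ge\varepsilon\varphi(a)/a$ for $\varepsilon\ge a$.

Let $m=\min(\bar r-1,\lfloor d/2\rfloor-1)$. Then $m\ge\bar r/5$, so $\Psi\le10\bar\rho m/a^2$. We will find a family on which no policy achieves
$$U_2=\min(T,\Psi)/20480.$$

Suppose first that $\bar\rho<128ma^2$. Then $\Psi\le1280m^2\le320d^2$. Since $\min(T,d^2)\le\min(T,d\sqrt T)$, we get $U_2\le U_1$, and the first family suffices. From now on assume $\bar\rho\ge128ma^2$.

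**The instances.** Write $x=(s,u,z,v,x')$, where $s,z\in\mathbb R$, $u,v\in\mathbb R^m$, and $x'$ collects any remaining coordinates. Put $y=(1+z)/2$ and
$$\sigma=\sqrt{\bar\rho/(2m)},\qquad\tau=\frac{2a}{m\sigma}.$$
Then $\tau^2=8a^2/(m\bar\rho)$ and $m\tau\le1/4$. Let $c=1$, and for $\xi\in\{\pm1\}^m$ define
$$\mathcal D_0=\{x\in[-1,1]^d:\|v\|_\infty\le y\},$$
$$\mu_\xi=(-\gamma,\,0,\,\tfrac14,\,\tau\xi,\,0),\qquad Bx=(0,\,0,\,4(1+a)s,\,\sigma u,\,0).$$
Assumptions 2 and 3 hold, and $\operatorname{rank}B=m+1\le\bar r$. With $\chi=-\xi^\top u/m$, the constraint function is
$$g(x)=(1+a)s-2a\chi.$$

The point $x^*=(1,-\xi,-1,0,0)$ has $g(x^*)=1-a$. It is optimal, because every $x\in\mathcal D_0$ satisfies
$$\mu_\xi^\top(x-x^*)=\gamma(1-s)+\frac y2+\tau\xi^\top v\ge\gamma(1-s)+\frac y4. \tag{14}$$
To play $s$ near $1$ safely, the learner must correlate $u$ with $-\xi$. It can learn $\xi$ only through $v$, and using $v$ incurs regret.

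**Membership in $\mathcal I$.** Lower the first coordinate of $x^*$ by $(\varepsilon-a)_+$. The resulting point has $g\le1-\varepsilon$. Hence $\omega(\varepsilon)\le\gamma(\varepsilon-a)_+\le\varphi(\varepsilon)$.

To bound $\rho$, consider the design with $z=1$ and all other coordinates independent and symmetric. Let $s$ and the entries of $u$ be $\pm1/8$, and let the entries of $v$ and $x'$ be $\pm1$. This design is safe, since $g\le1/2$ on its support. Its second-moment matrix is diagonal, with ones in the $z$ and $v$ positions. Therefore $\rho\le64+\sigma^2m\le\bar\rho$.

**The regret.** Let $U=\min\{1/(256\tau^2),\,T\gamma a/8\}$. We have $1/(256\tau^2)=m\bar\rho/(2048a^2)\ge\Psi/20480$. Together with (13), this gives $U\ge U_2$. Suppose that a policy achieves $U$ for every $\xi$.

A safe action satisfies $1-s\ge a(1-2\chi)/(1+a)$ and $1-s\ge0$. Hence it satisfies $1-s\ge\frac a2(1-2\chi)$. By (14), on the event that all actions are safe and $R_T\le U$,
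$$\sum_ty_t\le4U,\qquad\frac1T\sum_t\chi_t\ge\frac38.$$

Halt the policy at budget $4U$ for $f=y$, noting that $y\ge v_i^2$ for every $i$. Let $Y=T^{-1}\sum_tu_t$ if all $T$ rounds are completed, and $Y=0$ otherwise. Then $\mathbb P_\xi(-\xi^\top Y/m\ge3/8)\ge5/6$ for every $\xi$. But (12) bounds the divergence between neighboring laws by $8\tau^2U\le1/32$. This contradicts Lemma 3.

Finally, $\max(U_1,U_2)\ge10^{-5}\min(T,d\sqrt T+\Psi)$, which proves the lower bound.

**The upper bound.** If $d\sqrt T+\Psi>T$, use $R_T\le2T$. Otherwise $d^2\le T$, $\bar\rho\le T$, and the minimizer $\varepsilon$ in $\Psi$ is at least $T^{-1/2}$.

Every design has $\Sigma(\pi)\preceq L^2I$, so $\kappa\le1\vee SL\sqrt\rho\le\sqrt{d\bar\rho}$. Thus $M=O(\log T)$. Since $d^2\le d\sqrt T$, the bound (7) is $\widetilde O(d\sqrt T+\Psi)$.

**The gap classes.** By convexity of $\omega$ and $\omega(1)\le1$, the condition $\bar\Delta\ge\Delta_0$ is equivalent to $\omega\le\varphi$ for
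$$\varphi(\varepsilon)=\frac{(\varepsilon-\Delta_0)_+}{1-\Delta_0}.$$
If $\bar\rho\bar r>T$, then $\min\{T,d\sqrt T+\Psi\}$ and the expression in (8) both equal $T$. Otherwise, the choices $\varepsilon=\Delta_0$ (when positive) and $\varepsilon=(\bar\rho\bar r/T)^{1/3}$ give
$$\Psi\le\min\{\bar\rho\bar r/\Delta_0^2,\ 2(\bar\rho\bar r)^{1/3}T^{2/3}\}.$$
Conversely, if $\varepsilon\le2\Delta_0$, the objective in $\Psi$ is at least $\bar\rho\bar r/(4\Delta_0^2)$. If $\varepsilon>2\Delta_0$, it is at least $\bar\rho\bar r/\varepsilon^2+T\varepsilon/2\ge(\bar\rho\bar r)^{1/3}(T/2)^{2/3}$. This proves (8). ∎

### D.3 Proof of Theorem 4

**The instances.** Write $x=(s,z,v,x')$ with $s,z,v\in\mathbb R$. Put $y=(1+z)/2$ and $\sigma=\sqrt{\bar\rho/2}\ge4$. For $\theta\in[-1,1]$, let
$$\mathcal D_0=\{x\in[-1,1]^d:|v|\le y\},\qquad\mu_\theta=(-\tfrac12,\tfrac14,\tfrac\theta\sigma,0),\qquad Bx=(0,4s,-\sigma s,0).$$
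Assumptions 2 and 3 hold, $r=1$, and $g(x)=(1-\theta)s$. The design of Appendix D.2, without the coordinates $u$, gives $\rho\le16+\sigma^2\le\bar\rho$. For $\theta>0$ the gap is $\Delta=\theta$, and as in (14),
$$\mathrm{reg}_t\ge\frac{1-s_t}2+\frac{v_t^2}4. \tag{15}$$

Put $\nu=(\log\log T)/64$ and $\theta_0=-T^{-0.3}$. Suppose that the policy is safe with probability at least $5/6$ under $\theta_0$. Suppose also that it achieves regret $\nu\bar\rho/\theta^2$ for every $\theta\in[T^{-0.3},T^{-0.26}]$.

Call a round *bold* if $s_t>1/(1+T^{-0.3})$, that is, if its action is unsafe under $\theta_0$. Let $J$ be the sum of $v_t^2$ up to and including the first bold round. Set $J=\infty$ if none of the $T$ rounds is bold. Then $\mathbb P_{\theta_0}(J<\infty)\le1/6$.

**One scale.** Fix $\theta\in[T^{-0.3},T^{-0.26}]$ and put $n_\theta=\bar\rho/(72\theta^2)$. If no round is bold, (15) gives $R_T\ge T^{0.7}/4$, which exceeds $\nu\bar\rho/\theta^2$ for large $T$. If some round is bold, (15) gives $J\le4R_T$. Hence
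$$\mathbb P_\theta(J\le288\nu n_\theta)\ge5/6.$$

Halt the policy at budget $n$ for $f=v^2$. The halted transcript determines whether $J\le n$, and determines $J$ in that case. Since $\theta-\theta_0\le2\theta$, (12) bounds the divergence between its laws under $\theta$ and $\theta_0$ by $4n\theta^2/\bar\rho$.

For $n=n_\theta$ this bound is $1/18$. Pinsker's inequality gives $\mathbb P_\theta(J\le n_\theta)\le\frac16+\frac16$. The event
$$\mathcal A_\theta=\{n_\theta<J\le288\nu n_\theta\}$$
therefore has $\mathbb P_\theta(\mathcal A_\theta)\ge1/2$.

For $n=288\nu n_\theta$ the divergence is at most $16\nu$. The binary divergence satisfies $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. By data processing,
$$\mathbb P_{\theta_0}(\mathcal A_\theta)\ge\frac14e^{-32\nu}=\frac1{4\sqrt{\log T}}.$$

**Many scales.** Apply this bound to $\theta=T^{-0.26}(288\nu)^{-j/2}$, for the integers $0\le j\le0.08\log T/\log(288\nu)$. These values lie in the required range, and their events $\mathcal A_\theta$ are disjoint. Summing their probabilities gives
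$$1\ge\frac{0.02\sqrt{\log T}}{\log(288\nu)},$$
which is false for large $T$. ∎

### D.4 Proof of Proposition 1

Let $\mathcal D_0$ be the union of the segments $[-1,1]$ on the three coordinate axes. Let $c=1$, $Bx=(0,-4x_2,-2x_2)$ and $\mu_\theta=(-\frac14,-\frac12,\theta)$, with $\theta\in[0,1/8]$. Then $g(x)=2(1-\theta)x_2$.

For $\theta=0$, the optimal loss is $-1/4$. It is attained at $(1,0,0)$, so $\Delta=1$. Actions on the third axis have regret $1/4$. Let $\mathcal A$ be the event that all $T$ actions are safe for $\theta=0$ and $\sum_tx_{t,3}^2\le4U$. A policy achieving regret $U$ for $\theta=0$ has $\mathbb P_0(\mathcal A)\ge5/6$.

Now take $\theta=1/(8\sqrt U)$, and halt the policy at budget $4U$ for $f=x_3^2$. By (12) the divergence is at most $1/32$. Hence $\mathbb P_\theta(\mathcal A)\ge\frac56-\frac18>\frac23$.

Under $\theta$, the optimal loss is $-1/(4(1-\theta))\le-\frac14-\frac\theta4$. Every action that is safe for $\theta=0$ still has loss at least $-1/4$. So on $\mathcal A$,
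$$R_T\ge\frac{T\theta}4=\frac T{32\sqrt U}.\qquad∎$$
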